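# Tight Approximability of the Sample Complexity of Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration we sample $n$ Gaussian arms in order to find the heaviest set in a family $\mathcal F$. Chen, Gupta, Li, Qiao and Wang (2017) gave a convex program that determines the sample complexity up to a factor of about $\ln|\mathcal F|$, which can be of order $n$. Later work replaced this factor by a Gaussian width. It remained open whether that width, or any other efficiently computable quantity, is the true complexity.

We answer this question in the negative and determine how close one can get. For finding an $\varepsilon$-optimal set, we prove a lower bound for every family which shows that the Gaussian width bound is within $O(\sqrt n)$ of the minimax complexity. The same bound holds for all linear bandits. A multilevel sampling algorithm attains it on simple path families, and improving the factor $\sqrt n$ by more than a polylogarithmic amount is NP-hard.

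For exact identification, we give an algorithm that matches the instance lower bound up to logarithms on those path families, where the Gaussian width bound can be too large by a factor $\widetilde\Omega(n)$. We then show that the gap of Chen et al. is essentially the best possible. The optimal gap-dependent complexity is NP-hard to approximate within $n/\operatorname{polylog}n$, even when $\mathcal F$ has a polynomial-time maximization oracle. For explicitly listed families, it is as hard as planted clique to approximate within $(\ln|\mathcal F|)^{1-o(1)}$.

## 1 Introduction

A pure exploration algorithm samples stochastic arms until it can answer a question about their means. As the error probability $\delta$ tends to zero, the number of samples needed is given by a change of distribution argument [13]. At a fixed confidence, such as $\delta=0.01$, a second term that does not depend on $\delta$ can dominate. We study that term for the following problem of Chen et al. [7].

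**Definition 1.1 (Best-Set).** There are $n$ arms and a known family $\mathcal F$ of subsets of them. Arm $i$ returns independent $\mathcal N(\mu_i,1)$ samples, where $\mu\in\mathbb R^n$ is unknown. The weight of $A\in\mathcal F$ is $\mu(A)=\sum_{i\in A}\mu_i$, and its gap is $\Delta_A(\mu)=\max_{B\in\mathcal F}\mu(B)-\mu(A)$. An algorithm is *$\delta$-correct* if, whenever the heaviest set $O$ is unique, it returns $O$ with probability at least $1-\delta$.

Chen, Gupta, Li, Qiao and Wang [6] proved that every $\delta$-correct algorithm takes $\Omega(\mathsf{Low}\cdot\ln\delta^{-1})$ samples in expectation, where
$$\mathsf{Low}(\mathcal F,\mu)=\inf\Big\{\sum_i\tau_i:\ \tau_i>0,\ \sum_{i\in O\triangle A}1/\tau_i\le\Delta_A^2\ \text{ for all }A\in\mathcal F\Big\}.\tag{1}$$
Their algorithm pays about $\mathsf{Low}\cdot\ln|\mathcal F|$ more, and they showed that some families require this.

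Let $\xi^\tau$ have independent coordinates $\xi^\tau_i\sim\mathcal N(0,1/\tau_i)$. Katz-Samuels, Jain, Karnin and Jamieson [15] reduced the extra term, up to logarithms, to the Gaussian width bound
$$\mathsf{Wid}(\mathcal F,\mu)=\inf\Big\{\sum_i\tau_i:\ \mathbb E\max_{A\ne O}\frac{\xi^\tau(A)-\xi^\tau(O)}{\Delta_A}\le1\Big\}.$$
The ratio $\mathsf{Wid}/\mathsf{Low}$ can still be of order $n$. We ask where the truth lies for a given family, and whether a better convex program could locate it. We use two benchmarks.

**Definition 1.2 (Gap-dependent complexity).** Call $\nu$ *similar* to $\mu$ if $\Delta_A(\mu)/16\le\Delta_A(\nu)\le16\Delta_A(\mu)$ for all $A\in\mathcal F$. Let $\mathsf{Loc}(\mathcal F,\mu)$ be the infimum, over $0.01$-correct algorithms, of the worst expected number of samples on an instance similar to $\mu$.

If a guarantee changes by a constant factor when the gaps do, as $\mathsf{Low}\cdot\ln|\mathcal F|$ does, then it is $\Omega(\mathsf{Loc})$. In Section 2 we check that $\Omega(\mathsf{Low})\le\mathsf{Loc}\le O(n+\mathsf{Low}\cdot\ln|\mathcal F|)$. Any larger constant could replace $16$.

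**Definition 1.3 (Minimax complexity).** Consider algorithms that, for every $\mu$, return a set of gap at most $\varepsilon$ with probability at least $1-\delta$. Let $\mathsf{PAC}(\mathcal F,\varepsilon,\delta)$ be the infimum of their worst-case expected numbers of samples. We omit $\delta$ when it is $0.01$.

The minimax counterparts of $\mathsf{Low}$ and $\mathsf{Wid}$ are
$$\rho=\inf\Big\{\sum_i\tau_i:\max_{A,B\in\mathcal F}\sum_{i\in A\triangle B}\frac1{\tau_i}\le1\Big\},\qquad \gamma=\inf\Big\{\sum_i\tau_i:\mathbb E\max_{A\in\mathcal F}\xi^\tau(A)\le1\Big\}.$$
For $\varepsilon\le1$, a fixed allocation gives $\mathsf{PAC}=O((\gamma+\rho\ln\delta^{-1})/\varepsilon^2)$ by Gaussian concentration [15, 18]. The program for $\gamma$ is convex and can be solved approximately with a maximization oracle for $\mathcal F$ [15].

### 1.1 Our Results

#### 1.1.1 A Lower Bound for Every Family

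**Theorem 1.4.** For every family $\mathcal F$ with at least two sets, every $\varepsilon>0$ and every $\delta\le0.01$,
$$\mathsf{PAC}(\mathcal F,\varepsilon,\delta)\ \ge\ \frac1{\varepsilon^2}\max\Big\{\frac{\rho}{9}\ln\frac1{4\delta},\ \frac{\gamma^2}{576\,n\rho}\Big\}\ =\ \Omega\Big(\frac{\gamma}{\sqrt n\,\varepsilon^2}\Big).$$
The same holds for arbitrary linear measurements and arbitrary candidate vectors in $\mathbb R^n$.

The last step takes the geometric mean of the two terms. Hence no adaptive algorithm saves more than a factor $O(\sqrt n)$ over the best fixed allocation.

**Comparison with previous lower bounds.** The first term is the usual change of distribution bound. By itself it leaves a gap $\gamma/\rho$, which can be of order $n$. The known general lower bounds involving the Gaussian width apply only to non-adaptive procedures [15, 18].

#### 1.1.2 Positive Results: Sampling Below the Gaussian Width

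A *chain* is a series of links, each made of one edge or two parallel edges. A *chain network* joins vertices $s$ and $t$ by internally disjoint chains. The arms are its edges, and $\mathcal F$ consists of its $s$–$t$ paths. Below, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ln n$. In part (i), $\widetilde O$ also hides a factor $\ln\ln(n+\mathsf{Low})$.

**Theorem 1.5.**

(i) Every chain network has a $\delta$-correct algorithm that takes $\widetilde O((n+\mathsf{Low})\ln\delta^{-1})$ samples in expectation on every instance. Some of these instances have $\mathsf{Low}\ge n$ and $\mathsf{Wid}=\Omega(n\cdot\mathsf{Low})$.

(ii) The network with $k$ chains of $d$ double links has $\rho=\Theta(kd^2)$ and $\gamma=\Omega(kd^3)$. For $\varepsilon\le1$ it satisfies
$$\mathsf{PAC}(\mathcal F,\varepsilon)=\widetilde O\big((kd^2+d^3)/\varepsilon^2\big)=\widetilde O\Big(\frac1{\varepsilon^2}\Big(\rho+\frac{\gamma^2}{n\rho}\Big)\Big).$$

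So Theorem 1.4 is tight up to logarithms for all $k$ and $d$. For $k=d$, the Gaussian width bound is too large by $\widetilde\Omega(\sqrt n)$.

**Comparison with previous algorithms.** Katz-Samuels et al. [15] knew of no setting in which their bound could be improved by more than a logarithm. Maiti, Xu and Jamieson [18] recently found a polynomial improvement for $\varepsilon$-best arm identification in linear bandits. Theorem 1.5 uses only single-arm samples, and in both settings the improvement is the largest possible up to logarithms.

The next theorem explains why Definition 1.2 uses a neighbourhood. At a single instance, $\mathsf{Low}$ is always nearly attainable. Chen et al. [6] proved this for their particular hard instances.

**Theorem 1.6.** For every instance $(\mathcal F,\mu)$, some $\delta$-correct algorithm takes $O((n+\mathsf{Low}\cdot\ln^2n)\ln\delta^{-1})$ samples in expectation on $\mu$.

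#### 1.1.3 Negative Results: The Remaining Gaps Cannot Be Closed

To approximate $X$ within $\alpha$ means to output a number in $[X/\alpha,X]$. An *implicit* family is given by a program that finds a heaviest set in polynomial time. An *explicit* family is given as a list. Fix any $\varepsilon\in(0,1]$.

**Theorem 1.7.** For implicit families, it is NP-hard to approximate $\mathsf{Loc}(\mathcal F,\mu)$ within $n/\ln^{10}n$, and to approximate $\mathsf{PAC}(\mathcal F,\varepsilon)$ within $\sqrt n/\ln^{10}n$.

Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for the task of Definition 1.3 uses at most $(\sqrt n/\ln^{10}n)\,\mathsf{PAC}(\mathcal F,\varepsilon)$ expected samples on all implicit families.

Program (1) has one constraint for each feasible set, so one may also allow time polynomial in $|\mathcal F|$. The *planted clique hypothesis* says that no randomized polynomial-time algorithm distinguishes, with constant advantage, $G(m,1/2)$ from the same graph with a clique planted on $\lceil m^{1/4}\rceil$ random vertices.

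**Theorem 1.8.** Under the planted clique hypothesis, no randomized polynomial-time algorithm approximates $\mathsf{Loc}(\mathcal F,\mu)$ or $\mathsf{PAC}(\mathcal F,\varepsilon)$ within $\ln|\mathcal F|/(\ln\ln|\mathcal F|)^7$ for explicit families. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none approximates $\mathsf{Loc}$ within any constant.

Up to lower-order factors, the resulting picture is as follows.

| Benchmark | Gap between upper and lower bounds | Improving it is hard |
|---|---|---|
| $\mathsf{Loc}$ or $\mathsf{PAC}$, explicit family | $\ln\lvert\mathcal F\rvert$ ([6, 15]) | Theorem 1.8 |
| $\mathsf{Loc}$, implicit family | $n$ ([6]) | Theorem 1.7 |
| $\mathsf{PAC}$, implicit family | $\sqrt n$ (Theorem 1.4) | Theorem 1.7 |

**Remark 1.9.** Part of this barrier is unconditional. Section 5.2 shows that adding feasible sets can reduce $\mathsf{Loc}$ by a factor $\widetilde\Omega(n)$ and $\mathsf{PAC}$ by a factor $\widetilde\Omega(\sqrt n)$. So no measure that is monotone in $\mathcal F$ can close the gaps.

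**Remark 1.10.** The hard families are built for the reductions. Our results leave open whether a tight formula exists for all path families or all matching families.

### 1.2 Our Techniques

**The lower bound.** We change coordinates so that a best allocation becomes isotropic, as in the $\ell$-position of convex geometry [10]. Its first-order optimality condition, in the style of Kiefer and Wolfowitz [17], gives a matrix $H$ whose quadratic form is small on every measurement. We then draw the means from a Gaussian prior with covariance $H^{1/2}$. The best set is heavy under this prior, but no measurement moves the posterior mean much. Gaussian priors were used in this way for the Euclidean ball in [20].

**The algorithms.** To discard a chain we need its value, but not its best path. Sampling all links equally overestimates the value, and the Gaussian width pays to remove this bias. We remove it by measuring a few random links precisely. This is multilevel Monte Carlo [11], which has been applied to expectations of maxima in [12]. The related precision sampling method [1] gives Theorem 1.6. Estimating values before searching is also the strategy of [18].

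**Hardness.** We start from a family whose value is cheap to estimate. We then add sets that matter only when the means encode a witness, and we encode the witness so that a few arms reveal nothing about it. An algorithm must pay to rule out such means exactly when a witness exists. Codes with this secrecy property were used in learning theory by Decatur, Goldreich and Ron [8].

### 1.3 Other Related Work

Nearly tight bounds are known for matroids [5]. For a single best arm, the gap-entropy conjecture was recently proved [2, 22]. Simchowitz, Jamieson and Recht [21] developed lower bounds for moderate confidence, and Cao and Krishnamurthy [4] gave geometric upper bounds for Best-Set. The linear model of Section 3 is from Fiez et al. [9], and value estimation in linear bandits is studied in [18, 19]. Brukhim et al. [3] and Hanneke and Yang [14] give obstacles to characterizing bandit learnability for arbitrary function classes. Our results concern linear rewards and identify the approximation thresholds.

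## 2 Preliminaries

Throughout, $\delta\le0.01$. If an estimate is accurate with probability $0.8$, the median of $O(\ln\delta^{-1})$ copies is accurate with probability $1-\delta$. We write $\mathrm{kl}$ for the binary relative entropy.

**Lemma 2.1 (Parallel simulation [6]).** Suppose that for every $\delta$ there is a $\delta$-correct algorithm that, on each $\mu$ in a class $\mathcal C$, stops within $a(\mu)\ln\delta^{-1}$ samples with probability at least $0.99$. Then some $\delta$-correct algorithm takes $O(a(\mu)\ln\delta^{-1})$ samples in expectation on each $\mu\in\mathcal C$.

*Proof.* Run independent copies $i=0,1,\dots$ with error $\delta/2^{i+1}$. Give copy $i$ one sample every $2^i$ steps, and return the first answer. The first copy that meets its bound has index $i$ with probability at most $0.01^i$. In that case the total cost is $O(2^ia(\mu)(i+\ln\delta^{-1}))$. Sum over $i$. ∎

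**Lemma 2.2.** Let all instances in $\mathcal C$ have optimal set $O$. Suppose a test takes at most $T$ samples, accepts each instance in $\mathcal C$ with probability at least $2/3$, and rejects each instance with a different optimal set with probability at least $2/3$. Then some $\delta$-correct algorithm takes $O(T\ln\delta^{-1})$ samples in expectation on $\mathcal C$.

*Proof.* Repeat the test $O(\ln\delta^{-1})$ times, and return $O$ if most runs accept. Otherwise run any $\delta/2$-correct algorithm. Apply Lemma 2.1. ∎

For example, let $\tau$ be feasible for (1). Taking $O(1+\tau_i\ln|\mathcal F|)$ samples from arm $i$ estimates every $\nu(O)-\nu(A)$ within $\Delta_A(\mu)/50$, with probability $2/3$. Accept if each estimate is at least $\Delta_A(\mu)/40$. This shows that $\mathsf{Loc}=O(n+\mathsf{Low}\cdot\ln|\mathcal F|)$. The bound $\mathsf{Loc}=\Omega(\mathsf{Low})$ follows from [6].

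## 3 Lower Bound for Every Family

Let $X,Z\subset\mathbb R^n$ be finite, with $X$ spanning and $|Z|\ge2$. Measuring $x\in X$ returns $\langle\theta,x\rangle$ plus standard Gaussian noise. The goal is to find $z\in Z$ that maximizes $\langle\theta,z\rangle$ up to $\varepsilon$.

For $\tau\in\mathbb R_{\ge0}^X$, let $|\tau|=\sum_x\tau_x$ and $A(\tau)=\sum_x\tau_xxx^\top$. For $\Sigma\succeq0$, let
$$w(\Sigma)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\max_{z\in Z}\langle\xi,z\rangle.$$
Among allocations with $A(\tau)\succ0$, define:

- $\rho$ as the infimum of $|\tau|$ subject to $(z-z')^\top A(\tau)^{-1}(z-z')\le1$ for all $z,z'\in Z$;
- $\gamma$ as the infimum of $|\tau|$ subject to $w(A(\tau)^{-1})\le1$.

Best-Set is the case in which $X$ is the standard basis and $Z$ consists of indicator vectors.

Fix an algorithm that, for every $\theta$, succeeds with probability $1-\delta$ and takes at most $N<\infty$ samples in expectation. Let $D=\sum_tx_tx_t^\top$ be the sum over its measurements.

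### 3.1 The Confidence Term

**Lemma 3.1.** $N\ge\rho\ln(1/(4\delta))/(9\varepsilon^2)$.

*Proof.* Let $\tau$ be the expected allocation under $\theta=0$, increased by an arbitrarily small amount so that $A=A(\tau)\succ0$. For $v=z-z'\ne0$, put $\theta=3\varepsilon A^{-1}v/(v^\top A^{-1}v)$.

Since $\langle\theta,v\rangle=3\varepsilon$, no answer is correct for both $\theta$ and $-\theta$. So for one of the two signs, the output under $0$ is correct for that sign with probability at most $1/2$. The change of distribution inequality [16] bounds the binary relative entropy of any event by the divergence between the transcripts. Here that divergence is $\frac12\theta^\top\mathbb E_0[D]\theta$. Hence
$$\frac{9\varepsilon^2}{2\,v^\top A^{-1}v}=\frac12\theta^\top A\theta\ge\mathrm{kl}(1/2,1-\delta)\ge\frac12\ln\frac1{4\delta}.$$
Therefore $9\varepsilon^2\tau/\ln(1/(4\delta))$ is feasible for $\rho$. ∎

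### 3.2 Gaussian Priors

Fix an allocation that is feasible for $\rho$. Let $\rho'$ be its size and $B$ its matrix.

**Lemma 3.2.** If $\Sigma\succeq0$ and $w(\Sigma)>0$, then
$$N\ \ge\ \frac{w(\Sigma)^4}{144\,\varepsilon^2\,\max_{x\in X}x^\top\Sigma B\Sigma x}.$$

*Proof.* The right side is unchanged when $\Sigma$ is rescaled, so assume $w(\Sigma)=6\varepsilon$. Draw $\theta\sim\mathcal N(0,\Sigma)$, and let $\hat z$ be the output. We bound $\mathbb E\langle\theta,\hat z\rangle$ from both sides.

Let $R=\max_{z,z'}\langle\theta,z-z'\rangle$, so that $\mathbb ER=12\varepsilon$. Let $\sigma^2$ be the largest variance of $\langle\theta,z-z'\rangle$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le\sigma^2$. Also $\mathbb ER\ge\sigma\sqrt{2/\pi}$, so $\mathbb ER^2\le(1+\pi/2)(12\varepsilon)^2$. A failed run loses at most $R$, and Cauchy–Schwarz gives
$$\mathbb E\langle\theta,\hat z\rangle\ge6\varepsilon-\varepsilon-\sqrt{\delta\,\mathbb ER^2}\ge3\varepsilon.$$

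Given the transcript, $\theta$ is Gaussian with some mean $\hat\theta$ and covariance
$$\Sigma^{1/2}(I+\Sigma^{1/2}D\Sigma^{1/2})^{-1}\Sigma^{1/2}\succeq\Sigma-\Sigma D\Sigma.$$
By the law of total covariance, $\mathbb E\hat\theta\hat\theta^\top\preceq\Sigma\,\mathbb E[D]\,\Sigma$. Fix $z_0\in Z$. Since $\mathbb E\hat\theta=0$ and $(\hat z-z_0)^\top B^{-1}(\hat z-z_0)\le1$,
$$\mathbb E\langle\theta,\hat z\rangle=\mathbb E\langle\hat\theta,\hat z-z_0\rangle\le\big(\mathbb E\,\hat\theta^\top B\hat\theta\big)^{1/2}\le\Big(N\max_xx^\top\Sigma B\Sigma x\Big)^{1/2}.$$
Thus $N\max_xx^\top\Sigma B\Sigma x\ge9\varepsilon^2=w(\Sigma)^4/(144\varepsilon^2)$. ∎

### 3.3 Choosing the Prior

*Proof of Theorem 1.4.* By Lemma 3.1, only the second term remains. Let $\tau$ minimize $w((B+A(\tau))^{-1})$ over the compact set $|\tau|=\rho'$, and put $A=B+A(\tau)$.

Apply $A^{-1/2}$ to $X$ and $Z$, and $A^{1/2}$ to $\theta$. This changes neither the sampling problem nor $\rho$ and $\gamma$. So we may assume $B+A(\tau)=I$, and in particular $B\preceq I$ and $A(\tau)\preceq I$. Write $w=w(I)>0$. Scaling the combined allocation by $w^2$ gives
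$$\gamma\le2\rho'w^2.\tag{2}$$

Let $g\sim\mathcal N(0,I)$, let $z(g)$ maximize $\langle g,z\rangle$, and put $H=\mathbb E[z(g)g^\top]$. By Gaussian integration by parts, $H$ is the Hessian at $0$ of the convex function $u\mapsto\mathbb E\max_z\langle u+g,z\rangle$. Hence $H$ is symmetric and positive semidefinite. Its trace is $w$.

For symmetric $K$, write $\xi=(I+tK)^{1/2}g$. This shows that the derivative of $w(I+tK)$ at $t=0$ is $\frac12\operatorname{tr}(HK)$. Moving $\tau$ toward the allocation concentrated on $x$ cannot decrease the objective. Therefore
$$\rho'\,x^\top Hx\le\operatorname{tr}(HA(\tau))\le\operatorname{tr}H=w\qquad\text{for all }x\in X.$$

Take $\Sigma=H^{1/2}$. Since $B\preceq I$, we have $x^\top\Sigma B\Sigma x\le x^\top Hx\le w/\rho'$. By the power mean inequality for the eigenvalues of $H$,
$$w(\Sigma)\ge\mathbb E\langle H^{1/4}g,z(g)\rangle=\operatorname{tr}H^{5/4}\ge n^{-1/4}w^{5/4}.$$
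Lemma 3.2 and (2) now give
$$N\ge\frac{\rho'w^4}{144\,n\varepsilon^2}\ge\frac{\gamma^2}{576\,n\rho'\varepsilon^2}.$$
Let $\rho'$ tend to $\rho$. ∎

## 4 Sampling Below the Gaussian Width

### 4.1 Multilevel Estimation

**Lemma 4.1.** Consider $d$ groups of at most four arms, with mean vectors $\mu^1,\dots,\mu^d$. We are given $Q$ functions of the form $f(\mu)=\sum_jf_j(\mu^j)$, where each $f_j$ is $1$-Lipschitz in the $\ell_1$ norm. For every $\varepsilon>0$, we can estimate all $Q$ values within $\varepsilon$, with probability $0.9$, using
$$O\big((d^2/\varepsilon^2+d)\ln^5(2dQ)\big)$$
samples.

*Proof.* Let $L=\lceil\log_2(2d)\rceil$. Imagine a table of independent empirical mean vectors $Y_{j,\ell}$, for $j\in[d]$ and $0\le\ell\le L$. Entry $(j,\ell)$ uses $O(1+4^\ell\ln(2d)/\varepsilon^2)$ samples of group $j$. With a suitable constant, all entries satisfy $\|Y_{j,\ell}-\mu^j\|_1\le\varepsilon2^{-\ell}$ with probability $0.95$. We condition on such a table. The algorithm draws an entry only when it first needs it.

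Let $D_{j,\ell}=f_j(Y_{j,\ell})-f_j(Y_{j,\ell-1})$, so that $|D_{j,\ell}|\le3\varepsilon2^{-\ell}$. The quantity
$$\sum_jf_j(Y_{j,L})=\sum_jf_j(Y_{j,0})+\sum_{\ell=1}^L\sum_jD_{j,\ell}$$
is within $d\varepsilon2^{-L}\le\varepsilon/2$ of $f(\mu)$.

Compute the first sum on the right exactly. Estimate $\sum_jD_{j,\ell}$ by averaging $d\,D_{j,\ell}$ over
$$s_\ell=\lceil72L^2d^24^{-\ell}\ln(40LQ)\rceil$$
independent uniform indices $j$, using the same indices for all $Q$ functions. By Hoeffding's inequality, the error exceeds $\varepsilon/(2L)$ with probability at most $1/(20LQ)$. A union bound over levels and functions proves accuracy.

Level $\ell\ge1$ reads at most $2s_\ell$ entries, and $s_\ell4^\ell=O(L^2d^2\ln(2LQ))$. Level $0$ reads $d$ entries. The additive constants in the entry costs contribute $O(dL)$ in total. Summing proves the sample bound. ∎

### 4.2 Chain Networks

*Proof of Theorem 1.5(i).* The value of a chain is the sum, over its links, of the larger mean. So Lemma 4.1 applies to it.

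*Algorithm.* In round $t=1,2,\dots$, estimate the value of each surviving chain within $\varepsilon_t=n2^{-t}$, with failure probability $\delta/(4nt^2)$. Discard every chain whose estimate is more than $2\varepsilon_t$ below the largest one. When one chain remains, apply the same procedure to the two edges of each of its double links. All estimates are accurate with probability $1-\delta$, and then the answer is correct.

*Sample complexity.* Let chain $b$ have $d_b$ links. For a suboptimal chain, let $\Delta_b$ be the gap of its best path. For the optimal chain, let $\Delta_b$ be the smallest of these numbers (infinity if there is no other chain). Let $g_j$ be the difference of the two means in double link $j$ of the optimal chain.

By Cauchy–Schwarz, a feasible point of (1) spends at least $d_b^2/\Delta_b^2$ on chain $b$, and at least $4/g_j^2$ on link $j$. Therefore
$$\sum_bd_b^2/\Delta_b^2+\sum_jg_j^{-2}\le2\,\mathsf{Low}.$$

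When all estimates are accurate, chain $b$ is not estimated after the first round with $\varepsilon_t<\Delta_b/4$. That round has $t=O(\ln(n+\mathsf{Low}))$. The terms $d_b^2/\varepsilon_t^2$ up to that round sum to $O(1+d_b^2/\Delta_b^2)$. The additive term $d_b$ in Lemma 4.1 dominates only in the first $O(\ln n)$ rounds. The links are handled in the same way. Summing and applying Lemma 2.1 gives the bound.

*The separation.* Take one $s$–$t$ edge of mean $1$ and one chain of $d$ double links of mean $0$. Then $n=2d+1$ and $\mathsf{Low}=\Theta(d^2)$. If link $j$ receives $t_j$ samples in total, the expected maximum of its two noise terms is at least $\sqrt{2/(\pi t_j)}$. If these numbers sum to at most $1$, convexity gives
$$\sum_jt_j\ge2d^3/\pi.\tag{3}$$
Thus $\mathsf{Wid}=\Omega(d^3)$. ∎

*Proof of Theorem 1.5(ii).* Estimate every chain within $\varepsilon/4$, and select the largest estimate. Then estimate each edge of that chain within $\varepsilon/(4d)$, and return its empirically best path. The gap of this path is at most $\varepsilon$, and the cost is $\widetilde O((kd^2+d^3)/\varepsilon^2)$.

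Two complementary paths in a chain force $\rho$ to spend $4d^2$ on that chain. The uniform allocation $\tau_i=2d$ is feasible, so $\rho=4kd^2$. Applying (3) to each chain gives $\gamma\ge2kd^3/\pi$. Since $n=2kd$, we obtain $\gamma^2/(n\rho)=\Omega(d^3)$. ∎

### 4.3 A Single Instance

*Proof of Theorem 1.6.* Let $\tau$ be feasible for (1), with $\sum_i\tau_i\le2\,\mathsf{Low}$. If $\nu$ has a different optimal set, Cauchy–Schwarz gives $\sum_i\tau_i(\nu_i-\mu_i)^2\ge1$.

Draw independent uniform $U_i\in[0,1]$, and set $V_i=\max\{U_i,1/n\}$ and $e_i=\sqrt{V_i/(24\tau_i)}$. Estimate each arm $i$ within $e_i$, with total failure probability $0.01$. Accept if every estimate is within $e_i$ of $\mu_i$.

Since $\mathbb E[1/V_i]=1+\ln n$, the expected cost is $O(n+\mathsf{Low}\cdot\ln^2n)$. Reject without sampling if the planned cost exceeds $100$ times its mean. The test then accepts $\mu$ with probability at least $0.98$.

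Now let $\nu$ have a different optimal set, and put $s_i=6\tau_i(\nu_i-\mu_i)^2$. If $V_i<s_i$, then $|\nu_i-\mu_i|>2e_i$, and an accurate estimate causes rejection. The $s_i$ that exceed $1/n$ sum to at least $5$. So some $i$ has $V_i<s_i$ with probability at least $1-e^{-5}$. Apply Lemma 2.2. ∎

## 5 Hardness of Approximation

### 5.1 Easy and Hard Blocks

Let $\mathcal G$ be a family of nonempty sets, which we call a block. Its *value* is the weight of its heaviest set. We build two families from it.

- $\mathcal G^+$ adds a new arm $0$ and the set $\{0\}$. The instance $\mu^\circ$ gives arm $0$ mean $1$ and all other arms mean $0$, so every suboptimal set has gap $1$.
- $k\mathcal G$ is the union of $k\ge8$ copies of $\mathcal G$ on disjoint arms.

**Lemma 5.1.** Let $V\ge1$. Suppose that for all means and all $\varepsilon\le1$, the value of $\mathcal G$ can be estimated within $\varepsilon$ with probability $0.8$ using $V/\varepsilon^2$ samples. Suppose also that an $\varepsilon$-optimal set can be found with probability $0.999$ using $U/\varepsilon^2$ samples. Then
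$$\mathsf{Loc}(\mathcal G^+,\mu^\circ)=O(V),\qquad\mathsf{PAC}(k\mathcal G,\varepsilon)=O\big((kV\ln k+U)/\varepsilon^2\big).$$

*Proof.* For the first bound, estimate the value of $\mathcal G$ and the mean of arm $0$, each within $1/100$. Accept if arm $0$ leads by at least $1/40$. On instances similar to $\mu^\circ$ its true lead is at least $1/16$, so Lemma 2.2 applies.

For the second bound, use medians to estimate all $k$ values within $\varepsilon/4$. Then find an $\varepsilon/2$-optimal set in the copy with the largest estimate. ∎

For lower bounds we index instances by $x\in\{0,1\}^d$. Some arms carry a label $(j,b)\in[d]\times\{0,1\}$ and have mean $a\cdot\mathbf 1[x_j=b]$. Several arms may share a label. The means of unlabelled arms do not depend on $x$.

For $q\le d$, two distributions $P,P'$ on $\{0,1\}^d$ are *$q$-indistinguishable* if every decision tree of depth $q$ has acceptance probabilities within $0.01$ under them. Put
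$$W=\frac{q^3}{400\,d^2a^2}.$$

**Lemma 5.2.** Let $P,P'$ be $q$-indistinguishable. Suppose the probability that an algorithm's output lies in a set $E$ is larger under $P$ than under $P'$ by at least $1/2$. Then, under $P$, it takes at least $W$ samples from labelled arms in expectation.

*Proof.* Let $N$ be that expectation. Put $p=q/(20d)$ and $t=\lfloor4p^2/a^2\rfloor$. By Pinsker's inequality, the laws of $t$ samples with mean $0$ and with mean $a$ have total variation distance at most $p$. So they can be written as $(1-p)R+pR_0$ and $(1-p)R+pR_1$.

We simulate the algorithm by queries to $x$. For each label $(j,b)$, with probability $p$ query $x_j$ and draw the first $t$ samples of that label from the appropriate one of $R_0,R_1$. Otherwise draw them from $R$. Also query $x_j$ if the algorithm requests sample $t+1$ of that label. The simulation is exact. Under $P$, its expected number of queries is at most
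$$2dp+\frac N{t+1}\le\frac q{10}+\frac{Na^2}{4p^2}.$$

A randomized tree of depth $q$ decides whether the simulation outputs an element of $E$ after at most $q$ queries. So under $P$ this event has probability at most $\Pr_{P'}[E]+0.01$. Hence the simulation makes more than $q$ queries with probability at least $0.49$ under $P$. It follows that $Na^2/(4p^2)\ge0.39q$, and so $N\ge W$. ∎

**Lemma 5.3.** Let $P,P'$ be $q$-indistinguishable. Suppose there is a number $\lambda$ such that:

- under $P$, every set of $\mathcal G$ has weight in $[\lambda-16,\lambda-1/16]$;
- under $P'$, the heaviest set of $\mathcal G$ is unique and has weight greater than $\lambda$.

Then $\mathsf{Loc}(\mathcal G^+,\mu^\circ)\ge W$ and $\mathsf{PAC}(k\mathcal G,\varepsilon)\ge kW/(512\varepsilon^2)$.

*Proof.* Give arm $0$ mean $\lambda$. Every instance drawn from $P$ is then similar to $\mu^\circ$. A $0.01$-correct algorithm returns $\{0\}$ with probability at least $0.99$ under $P$ and at most $0.01$ under $P'$. Lemma 5.2 gives the first bound.

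For the second bound, multiply all means by $16\varepsilon$, and draw the $k$ copies independently from $P$. At least $k/2$ copies contain the output with probability at most $1/4$. Fix such a copy, and let $E$ consist of the sets in the other copies. If this copy is drawn from $P'$ instead, every set in $E$ has gap greater than $\varepsilon$.

Treat the other copies as internal randomness. By Lemma 5.2, the fixed copy receives at least $W/(16\varepsilon)^2$ samples in expectation. Sum over these copies. ∎

### 5.2 Implicit Families

**The code.** Let $\varphi$ be a Boolean formula. By padding, assume that it has $m/4$ variables, where $m=2^s\ge16$.

The greedy Gilbert–Varshamov construction gives, in time $\operatorname{poly}(m)$, an inner code $\mathbb F_m\to\{0,1\}^{8s}$ of distance at least $2s$. To encode a polynomial over $\mathbb F_m$ of degree less than $m/2$, list its $m$ values and apply the inner code to each. This defines a code $C\subset\{0,1\}^d$ with $d=8sm$. Let $C_\varphi\subseteq C$ come from the polynomials whose top $m/4$ coefficients form a satisfying assignment.

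Put $r=sm/4=d/32$. Fewer than $r$ bit errors leave fewer than $m/4$ wrong symbols after inner decoding. Reed–Solomon decoding corrects these in polynomial time.

**The block.** The arms are triples $(j,h,b)\in[d]\times\{1,2\}\times\{0,1\}$. Identify a pair $(y,z)$ of $d$-bit strings with the set of arms $(j,1,y_j)$ and $(j,2,z_j)$, for $j\in[d]$. With $\operatorname{dist}$ denoting Hamming distance, define
$$\mathcal B=\{(y,z):\operatorname{dist}(y,z)\ge r\},\qquad\mathcal G_\varphi=\mathcal B\cup\{(c,c):c\in C_\varphi\}.$$

Given means $\mu$, let $u_j(b,b')=\mu_{(j,1,b)}+\mu_{(j,2,b')}$, and put
$$\alpha_j=\max_{b=b'}u_j(b,b'),\qquad\beta_j=\max_{b\ne b'}u_j(b,b'),\qquad\ell_j=(\alpha_j-\beta_j)_+.$$
Forcing $y_j\ne z_j$ loses $\ell_j$. So the value of $\mathcal B$ is $\sum_j\max\{\alpha_j,\beta_j\}$ minus the sum of the $r$ smallest $\ell_j$.

**Lemma 5.4.** A heaviest set of $\mathcal G_\varphi$ can be found in polynomial time.

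*Proof.* Sorting the $\ell_j$ finds a heaviest set of $\mathcal B$. Let $x_j$ maximize $u_j(b,b)$ over $b$. Since $u_j(0,1)+u_j(1,0)=u_j(0,0)+u_j(1,1)$, we have $\beta_j\ge u_j(1-x_j,1-x_j)$.

Suppose $\operatorname{dist}(c,x)\ge r$. At each position with $c_j\ne x_j$, replace $(c_j,c_j)$ by the best unequal pair. This gives a set of $\mathcal B$ that is at least as heavy as $(c,c)$.

So only a codeword at distance less than $r$ from $x$ can beat $\mathcal B$. We find it by decoding, if it exists, and test its membership in $C_\varphi$ by evaluating $\varphi$. ∎

**Lemma 5.5.** If $\varphi$ is unsatisfiable, Lemma 5.1 applies to $\mathcal G_\varphi$ with $V=O(d^2\ln^5d)$ and $U=O(d^3\ln d)$.

*Proof.* Here $\mathcal G_\varphi=\mathcal B$. Its value is the minimum over $\theta\in\mathbb R$ of
$$f_\theta(\mu)=\sum_j\big[\max\{\alpha_j,\beta_j\}+(\theta-\ell_j)_+\big]-r\theta.$$
The minimum is attained at the $r$-th smallest $\ell_j$. The function is $d$-Lipschitz in $\theta$, and each summand is $3$-Lipschitz in the $\ell_1$ norm of its four means.

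First estimate every arm within $\varepsilon/8$ with probability $0.9$, using $O(d\ln d/\varepsilon^2)$ samples. This locates a minimizer within $\varepsilon/2$. Cover the resulting interval by $2d+1$ equally spaced points. The minimum over this grid exceeds the value by at most $\varepsilon/2$. Now apply Lemma 4.1, with fresh samples, to the functions $f_\theta/3$ on the grid with accuracy $\varepsilon/6$. This gives the bound on $V$.

For $U$, estimate every arm within $\varepsilon/(4d)$ and maximize. ∎

**Lemma 5.6.** If $\varphi$ is satisfiable, Lemma 5.3 applies to $\mathcal G_\varphi$ with $W=\Omega(d^3/\ln^3d)$. The distribution $P$ does not depend on $\varphi$ and can be sampled in expected polynomial time.

*Proof.* Give arm $(j,h,b)$ the label $(j,b)$, and set $a=4/d$.

To draw from $P$, apply the inner code to $m$ independent uniform symbols, and condition on being at distance at least $r$ from $C$. The decoder tests this condition. A string that fails it differs from some codeword in fewer than $m/8$ symbols. This has probability at most
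$$m^{m/2}\cdot2^m\cdot m^{m/8}/m^m\le0.01.$$

To draw from $P'$, fix a satisfying assignment as the top coefficients, choose the other $m/4$ coefficients uniformly, and encode. Any $m/4$ symbols are then independent and uniform. So $P$ and $P'$ are $q$-indistinguishable for $q=m/4=\Omega(d/\ln d)$, and $W=q^3/6400$.

Under $P$, all weights lie between $0$ and $(2d-r)a=8-1/8$. Under $P'$, the set $(x,x)$ is feasible and is the only set of weight $8$. Take $\lambda=8-1/16$. ∎

*Proof of Theorem 1.7.* The family $\mathcal G_\varphi^+$ has $4d+1$ arms, and $d\mathcal G_\varphi$ has $4d^2$ arms. Both are implicit families by Lemma 5.4. The preceding lemmas give:

| | $\varphi$ unsatisfiable | $\varphi$ satisfiable |
|---|---|---|
| $\mathsf{Loc}(\mathcal G_\varphi^+,\mu^\circ)$ | $O(d^2\ln^5d)$ | $\Omega(d^3/\ln^3d)$ |
| $\varepsilon^2\,\mathsf{PAC}(d\mathcal G_\varphi,\varepsilon)$ | $O(d^3\ln^6d)$ | $\Omega(d^4/\ln^3d)$ |

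The ratios are $\Omega(n/\ln^8n)$ and $\Omega(\sqrt n/\ln^9n)$. This proves both NP-hardness claims.

Now suppose a sampling algorithm as in the last claim exists. Run it on $d\mathcal G_\varphi$ with the instance distribution from the proof of Lemma 5.3, in which all copies are drawn from $P$. Cut it off at $100$ times its sample bound for the unsatisfiable case. This budget is $O(d^4/(\varepsilon^2\ln^4d))$.

If $\varphi$ is unsatisfiable, the run is cut off with probability at most $0.01$. Suppose $\varphi$ is satisfiable and the run is cut off with probability at most $0.1$. Then the proof of Lemma 5.3 applies to the truncated algorithm, because the two probabilities of $E$ are at least $0.65$ and at most $0.01$. It requires $\Omega(d^4/(\varepsilon^2\ln^3d))$ samples, which exceeds the budget for large $d$. So estimating the cut-off probability decides satisfiability. ∎

For Remark 1.9, note that $\mathcal G_\varphi$ is contained in the family of all paths of a chain with $2d$ double links. By Lemmas 4.1 and 5.1, that larger block satisfies the bounds in the unsatisfiable column.

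### 5.3 Explicit Families

**The block.** Let $\Gamma$ be a graph on $m$ vertices that is not complete, and let $\omega$ be its clique number. Put $d=\lceil64\ln m\rceil$, and give each vertex $v$ an independent uniform word $c_v\in\{0,1\}^d$.

Each vertex $v$ has two arms, $L_v$ and $R_v$. For each $(j,b)\in[d]\times\{0,1\}$ there is also a *bundle* of $m$ arms. For $y\in\{0,1\}^d$, let $S(y)$ be the union of the bundles $(j,y_j)$. The block $\mathcal G_\Gamma$ contains:

- a *vertex set* $\{L_v,R_v\}\cup S(c_v)$ for every vertex $v$;
- a *pair set* $\{L_u,R_v\}\cup S(y)$ for every $y$ and every ordered pair of distinct non-adjacent vertices $u,v$.

The block has size $\operatorname{poly}(m)$, and $\ln|\mathcal G_\Gamma|=\Theta(d)$.

**Lemma 5.7.** Lemma 5.1 applies to $\mathcal G_\Gamma$ with $V=O(m^2d^2(\ln^5d+\ln\omega))$ and $U=O(m^2d^3\ln d)$.

*Proof.* Sample each arm of a bundle $m$ times and add the empirical means. This gives a unit-variance observation of the bundle's total. So we may treat a bundle as one arm whose samples cost $m^2$.

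Estimate the means of all vertex arms within $\varepsilon/4$, at cost $O(m\ln m/\varepsilon^2)$, and call the estimates $l_v,r_v$. Replacing those means by the estimates changes the value by at most $\varepsilon/2$. Let $\beta$ be the largest $l_u+r_v$ over distinct non-adjacent $u,v$, and let $K=\{v:l_v+r_v>\beta\}$.

The set $K$ is a clique. Indeed, distinct non-adjacent $u,v\in K$ would give $(l_u+r_v)+(l_v+r_u)>2\beta$. A vertex set with $v\notin K$ is no heavier than some pair set. Hence the modified value is
$$\max\Big\{\beta+\max_y\mu(S(y)),\ \max_{v\in K}\big(l_v+r_v+\mu(S(c_v))\big)\Big\}.$$

Estimate the first term within $\varepsilon/2$ by Lemma 4.1. For the second term, take $O(d\ln(2\omega)/\varepsilon^2)$ fresh observations of each bundle. By a Gaussian tail bound and a union bound over $K$, these estimate every required $\mu(S(c_v))$ within $\varepsilon/2$. With suitable constants the total failure probability is at most $0.2$.

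For $U$, estimate vertex arms within $\varepsilon/8$ and bundles within $\varepsilon/(4d)$. ∎

**Lemma 5.8.** If $\omega\ge m^{1/4}$, then with probability $1-o(1)$ over the words, Lemma 5.3 applies to $\mathcal G_\Gamma$ with $W=\Omega(m^2d^3)$.

*Proof.* Fix a maximum clique $K$. Give $L_v$ and $R_v$ mean $0$ if $v\in K$, and mean $-1$ otherwise. Label the arms of bundle $(j,b)$ by $(j,b)$, and set $a=1/(dm)$.

Then $\mu(S(y))$ is the fraction of positions in which $y$ agrees with $x$. All weights are at least $-2$. Every pair set contains an arm of a vertex outside $K$. So only the vertex sets of $K$ can have positive weight.

Let $P'$ be the law of $c_v$ for a uniform $v\in K$. Let $P$ be uniform on $\{0,1\}^d$, conditioned on agreeing with each $c_v$, $v\in K$, in at most $5d/8$ positions. By Hoeffding's inequality, the conditioning removes mass at most $me^{-d/32}\le1/m$.

Put $q=\lfloor\frac18\log_2m\rfloor$. For an assignment to at most $q$ positions, the number of $v\in K$ whose word matches it is binomial with mean at least $m^{1/8}$. There are at most $3^d=\operatorname{poly}(m)$ such assignments. By Chernoff's inequality, with probability $1-o(1)$ all these counts are within a factor $1\pm0.001$ of their means. In that case $P$ and $P'$ are $q$-indistinguishable for large $m$. The words are also distinct with probability $1-o(1)$.

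Under $P$, all weights lie in $[-2,5/8]$. Under $P'$, exactly one set has the maximum weight $1$. Take $\lambda=3/4$. Finally, $W=q^3m^2/400=\Omega(m^2d^3)$. ∎

*Proof of Theorem 1.8.* A graph drawn from $G(m,1/2)$ has $\omega\le3\log_2m$ with probability $1-o(1)$. In that case Lemma 5.7 gives
$$\mathsf{Loc}(\mathcal G_\Gamma^+,\mu^\circ)=O(m^2d^2\ln^5d),\qquad\mathsf{PAC}(d\mathcal G_\Gamma,\varepsilon)=O(m^2d^3\ln^6d/\varepsilon^2).$$
With a planted clique, Lemma 5.8 shows that these quantities are $\Omega(m^2d^3)$ and $\Omega(m^2d^4/\varepsilon^2)$. Both families can be listed in polynomial time and have $\ln|\mathcal F|=\Theta(d)$. So either of the stated approximations would distinguish the two distributions.

For the last claim, fix $\eta\in(0,1/2)$. It is NP-hard to distinguish $\omega\le m^\eta$ from $\omega\ge m^{1-\eta}$ [23]. In the first case, $\mathsf{Loc}=O(m^2d^2(\ln^5d+\eta d))$. In the second, $\mathsf{Loc}=\Omega(m^2d^3)$ with probability $1-o(1)$. The hidden constants do not depend on $\eta$, so a small enough $\eta$ rules out any given constant factor. ∎

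## References

1. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
2. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
3. N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. arXiv:2506.14746.
4. T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration. COLT 2019.
5. L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. COLT 2016.
6. L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT 2017.
7. S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS 2014.
8. S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
9. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS 2019.
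10. T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math., 1979.
11. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
12. M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. Statistics and Computing, 2019.
13. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT 2016.
14. S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT 2023.
15. J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS 2020.
16. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
17. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
18. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
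19. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
20. P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
21. M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. COLT 2017.
22. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
23. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing, 2007.
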